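\documentclass[a4paper,11pt,oneside]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbf{T}^{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Fl}{\mathrm{Fluct}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{A central limit theorem at every fixed temperature for particle systems with a bounded positive definite interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

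\begin{document}

\maketitle

\begin{abstract}
We consider $N$ particles on a torus of any dimension, at any fixed temperature, with a continuous confining potential and a continuous interaction kernel whose Fourier coefficients are positive. No further regularity is assumed. We prove that if the equilibrium measure has connected support, then fluctuations of the empirical measure have order $1/N$ and are asymptotically Gaussian, with explicit mean and variance. The test functions are potentials of charges of total mass zero that are dominated by a multiple of the (thermal) equilibrium measure. Centering at the equilibrium measure, rather than the thermal one, requires it to have finite entropy. For disconnected supports we bound the non-Gaussian correction to the Laplace transform, and show that it can be nonzero. This answers a question of Padilla-Garza in the case of bounded kernels and fixed temperature. The proof reduces the problem to a rigidity property of integer-valued sub-Gaussian fields on connected sets.
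\end{abstract}

\section{Introduction and motivation}

Consider $N$ particles $X_N=(x_1,\dots,x_N)$ on the unit torus $\T=\R^d/\Z^d$, with Hamiltonian and Gibbs measure
\begin{equation}\label{eq:gibbs}
\mathcal H_N(X_N)=\sum_{i\neq j}g(x_i-x_j)+N\sum_{i=1}^N V(x_i),
\qquad
\mathrm d\PP_{N,\beta}=\frac{1}{Z_{N,\beta}}e^{-\beta\mathcal H_N(X_N)}\dd X_N .
\end{equation}
Here $g$ is the interaction kernel, $V$ the confining potential and $\beta>0$ the inverse temperature. We put $\theta=N\beta$ and
\[
\mathcal E(\mu)=\iint g(x-y)\dd\mu(x)\dd\mu(y),\qquad
\mathcal E_V(\mu)=\mathcal E(\mu)+\int V\dd\mu,\qquad
\ent[\mu]=\int\mu\log\mu\dd x .
\]
A measure and its density share the same symbol, and $\ent[\mu]=\infty$ if there is no density. Among probability measures, the \emph{equilibrium measure} $\mu_\infty$ minimizes $\mathcal E_V$, and the \emph{thermal equilibrium measure} $\mu_\theta$ minimizes $\mathcal E_V+\theta^{-1}\ent$. The support of $\mu_\infty$ is denoted by $\Sigma$. With $\mathrm{emp}_N=\frac1N\sum_i\delta_{x_i}$, the fluctuations of a test function $f$ are
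\[
\Fl_\infty[f]=\int f\dd(\mathrm{emp}_N-\mu_\infty),\qquad
\Fl_\theta[f]=\int f\dd(\mathrm{emp}_N-\mu_\theta).
\]

For independent particles, fluctuations have order $N^{-1/2}$. For logarithmic gases in dimensions one and two at fixed $\beta$, they have order $N^{-1}$ and are Gaussian, under regularity assumptions on $V$ and $f$ \cite{Joh,LS,BBNY}. The proofs use the particular form of the kernel. Padilla-Garza \cite{PG} studied \eqref{eq:gibbs} for general positive definite kernels, and estimated the logarithm of the Laplace transform of fluctuations on the scale $N^2\beta$. The first open problem in \cite[Section 3]{PG} asks whether fluctuations of order $N^{-1}$ and a central limit theorem (CLT) persist for general interactions, and with what mean and variance.

We solve this problem for every \emph{bounded} kernel of the class considered there, in every dimension and at every fixed $\beta$. The potential is any continuous function, and the test functions satisfy a two-sided version of the hypotheses for the lower bounds in \cite{PG}. In this setting the only obstruction to Gaussian behavior is topological: it can fail only if $\Sigma$ is disconnected. Bounded kernels arise in the neural network models that motivate \cite{PG}, see \cite{RV}, and in the physics of soft particles \cite{LLWL}. Singular kernels are not treated here.

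There are two difficulties. At fixed $\beta$, moving one particle changes $\beta\mathcal H_N$ by an amount of order one, so the Boltzmann factor cannot be linearized. Also, $g$ and $V$ may be nowhere differentiable, so the usual transport arguments and loop equations are not available.

Our proof has three parts. First, an entropy argument shows that the potential generated by the particles asymptotically obeys the Cameron--Martin formula, but only for shifts by \emph{integer} charges. Such shifts need not be dense in the energy space. For the one-dimensional Coulomb kernel, for instance, they correspond to integer-valued functions in $L^2$. Second, an inequality for lattice Gaussians \cite{RSD} bounds the resulting deviation from Gaussianity by the variance of a dual field with values in $2\pi\Z$. Third, a martingale argument shows that this dual field is constant on connected sets.

\section{Main results}

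\begin{definition}\label{def:standing}
We call $g$ a \emph{bounded positive kernel} if it is real, even and continuous, and $\widehat g(m)>0$ for all $m\in\Z^d$.
\end{definition}

Up to a null set, these are the bounded kernels that are weakly admissible in the sense of \cite{PG}. \textbf{In all statements about \eqref{eq:gibbs}, $g$ is a bounded positive kernel, $V$ is continuous, and $\beta\in(0,\infty)$ does not depend on $N$.}

For $\alpha<0$, let $h_\alpha(f)$ have Fourier coefficients $\widehat g(m)^\alpha\widehat f(m)$ for $m\ne0$, and $0$ for $m=0$. Thus $h_{-1}(f)$ is the charge of total mass zero whose potential is $f$ up to a constant, and $\mathcal E(h_{-1}(f))=\|h_{-1/2}(f)\|_{L^2}^2$.

\begin{definition}
Let $\mu$ be a probability measure. A continuous function $f$ is \emph{$M$-admissible for $\mu$} if $h_{-1}(f)$ is a signed measure with $|h_{-1}(f)|\le M\mu$.
\end{definition}

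Equivalently, $\mu\pm M^{-1}h_{-1}(f)\geq 0$. If $\mu$ has a density bounded below, this holds for some $M$ as soon as $\sum_m|\widehat f(m)|/\widehat g(m)<\infty$.

\begin{definition}
A subset of $\Sigma$ is \emph{clopen} if it is both open and closed in $\Sigma$. A signed measure $\nu$ on $\Sigma$ is \emph{neutral} if it vanishes on all clopen sets. We also set
\[
q(\nu):=\sup_{\mathcal P}\sum_{U\in\mathcal P}\dist(\nu(U),\Z),
\]
where $\mathcal P$ ranges over the finite partitions of $\Sigma$ into clopen sets.
\end{definition}

If $\Sigma$ is connected, every signed measure of total mass zero is neutral.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let $M<\infty$. The following limits hold in law and for all moments.
\begin{itemize}
\item[a)] Assume that $\ent[\mu_\infty]<\infty$. Let $f$ be $M$-admissible for $\mu_\infty$, and assume that $\nu=h_{-1}(f)$ is neutral. Then
\[
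N\,\Fl_\infty[f]\longrightarrow
\mathcal N\left(-\frac1{2\beta}\int\log\mu_\infty\dd\nu,\ \frac{1}{2\beta}\|h_{-1/2}(f)\|^2_{L^2}\right).
\]
\item[b)] Let $f_N$ be $M$-admissible for $\mu_\theta$. Assume that $h_{-1}(f_N)$ converges weakly to $\nu$, and that $\nu$ is neutral. Then
\[
N\,\Fl_\theta[f_N]\longrightarrow\mathcal N\left(0,\ \frac1{2\beta}\mathcal E(\nu)\right).
\]
\end{itemize}
\end{theorem}

In item b), $\mu_\infty$ may be singular. Neither item assumes any regularity of $\Sigma$ or its boundary. Applying a) to trigonometric polynomials gives an analogue, for an arbitrary bounded positive kernel, of the classical CLT for traces of powers of random unitary matrices.

\begin{corollary}
Let $V=0$. Then the sums $\sum_{j=1}^N e^{2\pi i m\cdot x_j}$, with one $m\neq 0$ taken from each pair $\pm m$, converge jointly to independent centered complex Gaussians $G_m$ with $\E|G_m|^2=1/(2\beta\widehat g(m))$.
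\end{corollary}

Theorem \ref{thm:clt} follows from an estimate that does not require neutrality. Let
\[
\mathcal K(\delta):=8\pi^2\sum_{k\ge1}k^2\exp\left(-\frac{2\pi^2k^2}{\delta^2}\right),\quad \mathcal K(0):=0,
\qquad
\omega:=\max_{x,x'\in\Sigma}\big(g(0)-g(x-x')\big).
\]

\begin{theorem}[Laplace transform]\label{thm:laplace}
Let $f_N$ and $\nu$ be as in Theorem \ref{thm:clt} b), except that $\nu$ need not be neutral. For every $r\in\R$,
\begin{equation}\label{eq:laplace}
\limsup_{N\to\infty}\left|\log\E\exp\big(N\beta r\,\Fl_\theta[f_N]\big)-\frac{\beta r^2}{4}\mathcal E(\nu)\right|
\le\frac12\,\mathcal K\big(2\sqrt{\beta\omega}\big)\,q\Big(\frac{r\nu}{2}\Big).
\end{equation}
In the setting of Theorem \ref{thm:clt} a), again without neutrality, the same bound holds with $\Fl_\theta[f_N]$ replaced by $\Fl_\infty[f]+\frac1{2N\beta}\int\log\mu_\infty\dd\nu$.
\end{theorem}

Theorems \ref{thm:clt} and \ref{thm:laplace} are proved in Section \ref{sec:laplace}.

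Suppose now that $\Sigma$ has finitely many connected components $\Sigma_0,\dots,\Sigma_p$. Write $c(\nu)=(\nu(\Sigma_1),\dots,\nu(\Sigma_p))$, and define a symmetric matrix $\mathsf C$ by
\[
c\cdot\mathsf Cc=\inf\{\mathcal E(\nu):\ \nu\text{ is a signed measure on }\Sigma,\ \nu(\Sigma)=0,\ c(\nu)=c\}.
\]
Testing against smooth cutoff functions shows that $\mathsf C$ is invertible whenever $\widehat g(m)$ is bounded below by a multiple of a power of $|m|$.

\begin{theorem}[Several components]\label{thm:multi}
Assume that $\Sigma$ has finitely many components and that $\mathsf C$ is invertible. Every subsequence has a further subsequence for which there is a random vector $D\in\R^p$ with the following properties.
\begin{itemize}
\item[1.] Given its class modulo $\Z^p$, the vector $D$ is a discrete Gaussian on that class, with weights proportional to $\exp(-\beta D\cdot\mathsf CD)$.
\item[2.] For all $f_N$ and $\nu$ as in \eqref{eq:laplace}, $N\,\Fl_\theta[f_N]$ converges in law to $G+c\cdot\mathsf CD$. Here $c=c(\nu)$, and $G$ is a centered Gaussian of variance $(\mathcal E(\nu)-c\cdot\mathsf Cc)/(2\beta)$, independent of $D$.
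\end{itemize}
\end{theorem}

We do not identify the law of $D$ modulo $\Z^p$. The next example shows that the discrete term does occur, and that the exponential rate in \eqref{eq:laplace} is optimal as $\beta\to0$.

\begin{proposition}\label{prop:example}
Let $d=1$, $g\in C^2$ and $V(x)=L\dist(x,\{0,\frac12\})$ with $L>2\|g'\|_\infty$. Let $s(x)=1$ if $x$ is closer to $0$ than to $\frac12$, and $s(x)=-1$ otherwise. Put $f_N=g*(s\mu_\theta)$. Then $\Sigma=\{0,\frac12\}$, and $N\,\Fl_\theta[f_N]$ converges in law to $\omega D$, where $D$ has weights proportional to $e^{-2\beta\omega D^2}$, on $\Z$ along even $N$ and on $\Z+\frac12$ along odd $N$. For $r=2$, the left side of \eqref{eq:laplace} is asymptotic to $4e^{-\pi^2/(2\beta\omega)}$ as $\beta\to0$.
\end{proposition}

Theorem \ref{thm:multi} and Proposition \ref{prop:example} are proved in Section \ref{sec:multi}.

The geometry of the torus plays no role in the argument, and we work in a more general setting. Let $\X$ be a Polish space, $H$ a separable real Hilbert space, and $\Phi:\X\to H$ a continuous map with $b:=\sup|\Phi|<\infty$. For a probability measure $\pi$ and a positive measure $\lambda$ of mass at most one, let $\ent[\pi|\lambda]=\int\log\frac{\mathrm d\pi}{\mathrm d\lambda}\dd\pi\in[0,\infty]$.

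\begin{definition}\label{def:adm}
Let $\mu_N$ be probability measures on $\X$, and $\lambda_N$ positive measures of mass at most one. The sequence $(\mu_N,\lambda_N)$ is \emph{admissible} if:
\begin{itemize}
\item[1.] $\mu_N$ converges weakly to a probability measure $\mu$ with compact support $\Sigma$.
\item[2.] $\mu_N=e^{w_N}\lambda_N$ with $w_N:\X\to[-\infty,\infty)$, and $\lim_{L\to\infty}\sup_N\int_{|w_N|>L}|w_N|\dd\mu_N=0$.
\item[3.] Whenever probability measures $\pi_N$ satisfy $\int\Phi\dd(\pi_N-\mu_N)\to0$ and $\ent[\pi_N|\lambda_N]\le\ent[\mu_N|\lambda_N]+o(1)$, we have $\|\pi_N-\mu_N\|_{TV}\to0$ and $\ent[\pi_N|\lambda_N]-\ent[\mu_N|\lambda_N]\to0$.
\end{itemize}
A \emph{test sequence} is a sequence $\nu_N=\phi_N\mu_N$ with $\sup_N\|\phi_N\|_\infty<\infty$ and $\nu_N(\X)=0$ that converges weakly to a signed measure $\nu$.
\end{definition}

If $\lambda_N=\mu_N$, assumption 2 is trivial and assumption 3 follows from Pinsker's inequality. Define
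\begin{equation}\label{eq:abstract}
\Phi_N=\Phi-\int\Phi\dd\mu_N,\qquad S=\sum_{i=1}^N\Phi_N(x_i),\qquad
\mathrm d\PP_N=\frac1{K_N}e^{-|S|^2/2}\dd\lambda_N^{\otimes N},
\end{equation}
where $K_N$ is the normalizing constant. For a test sequence, put
\[
y_N=\int\Phi\dd\nu_N,\qquad y=\int\Phi\dd\nu,\qquad R_N=\langle S,y_N\rangle+\int w_N\dd\nu_N .
\]

\begin{theorem}[General state spaces]\label{thm:general}
Let $(\mu_N,\lambda_N)$ be admissible, let $\nu_N$ be a test sequence, and let $\delta$ be the diameter of $\Phi(\Sigma)$. Then, under $\PP_N$, the variables $e^{R_N}$ are uniformly integrable, and
\[
\limsup_{N\to\infty}\left|\log\E e^{R_N}-\tfrac12|y|^2\right|\le\tfrac12\mathcal K(\delta)\,q(\nu).
\]
\end{theorem}

The proof is found in Section \ref{sec:laplace}.

\begin{remark}
Theorem \ref{thm:general} applies to kernels $\langle\Phi(x),\Phi(x')\rangle$ that are not translation invariant. For example, $\Phi(x)$ may be the output of a neuron with parameter $x$, as an element of $L^2$ of the data. Then $S/N$ is the error of a two-layer network with target $\int\Phi\dd\mu_N$.
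\end{remark}

\section{Further work}

\begin{itemize}
\item[1.] Our proof uses compactness and gives no rate of convergence. Boundedness of $g$ is also essential to it, since a point charge must have finite energy.

\item[2.] It would be interesting to let $\beta\to\infty$. This needs further hypotheses, at least in the setting of Theorem \ref{thm:general}. Given any $b_N\to\infty$, take $\X=[-1,1]$, $\Phi(x)=b_Nx$ and $\lambda_N=\mu_N=\sum_jp_ju_j$, with $u_j$ uniform on $2^{-j}\Z\cap\X$. Choose even $N_j$ with $b_{N_j}\ge2^j$, and weights $p_j>0$ with $\sum_{i>j}p_i\le4^{-j}N_j^{-2}$. For $N_j$ independent particles, $S=0$ has probability at least $c2^{-j}/N_j$, while some particle lies outside $2^{-j}\Z$ with probability at most $4^{-j}/N_j$. So under $\PP_{N_j}$, with probability tending to one, $S$ lies in a lattice of spacing at least one, although $\Sigma$ is connected.

\item[3.] It remains to identify the law of $D$ modulo $\Z^p$, and to treat test functions whose charge is not dominated by the (thermal) equilibrium measure. We expect both questions to depend on the behavior of the gas near the boundary of $\Sigma$.
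\end{itemize}

\section{Literature comparison}

The closest works are \cite{PG} and \cite{PPT}. In \cite{PG}, the quantity $\frac{r^2}{4}\|h_{-1/2}(f)\|^2_{L^2}$ appears as the leading term of $(N^2\beta)^{-1}\log\E\exp(N^2\beta r\,\Fl_\infty[f])$. Theorem \ref{thm:laplace} concerns the same Laplace transform with $r$ replaced by $r/N$, and for neutral charges it determines the logarithm up to $o(1)$. Padilla-Garza, Peilen and Thoma \cite{PPT} consider bounded positive definite kernels on $\R^d$. For $N^{-1}\ll\beta\ll N^{-1/2}$ they prove Poisson local statistics, by relating the marginals of the Gibbs measure to Laplace transforms of the potential. Lemma \ref{lem:exchange} rests on a relation of the same kind.

For general kernels, Gaussian fluctuations are classical when $\beta$ has order $N^{-1}$ \cite{Bol,BB}; see also \cite{CL}. Recent work on partition functions and fluctuations in that regime allows singular kernels \cite{DJ,DGR,WZ}. At fixed temperature, CLTs are known for logarithmic gases \cite{Joh,LS,BBNY,Ser}, for analytic many-body perturbations of the one-dimensional log gas \cite{BGK}, and, in the corresponding temperature scaling, for certain Riesz gases \cite{Bou,PS}. Discrete Gaussian corrections appear for multi-cut log gases in \cite{Shc,BGK}, and neutrality on each component is assumed in \cite{LS} and discussed in \cite{PS}. The one-dimensional Coulomb gas has a bounded kernel on the circle, and is exactly solvable \cite{Kun}. We know of no earlier CLT at fixed $\beta$ that covers all bounded positive kernels.

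Several ingredients come from elsewhere. If $H$ is finite-dimensional and $\lambda_N=\mu_N=\mu$, Theorem \ref{thm:general} is a ratio limit theorem for a random walk, in the spirit of \cite{CE,Sto}. As in \cite{CE}, we start from a subexponential lower bound. The use of superadditivity of entropy for mean-field limits goes back to \cite{MS}. Duality between lattice charges and integer-valued Gaussian fields is classical \cite{FS}, and so is the sub-Gaussian bound for lattice Gaussians \cite{Ban}. Inequality \eqref{eq:rsd} and its proof are due to Regev and Stephens-Davidowitz \cite{RSD}. The binary tree in Appendix B is modelled on Littlestone's mistake trees \cite{Lit} and on sequential Rademacher complexity \cite{RST}.

\section{Preliminaries}

Besides Pinsker's inequality, we use two standard facts. If $Q$ is a symmetric probability measure on $\X^N$ with first marginal $Q_1$, then
\begin{equation}\label{eq:super}
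N\,\ent[Q_1|\lambda]\le\ent[Q|\lambda^{\otimes N}].
\end{equation}
If $I(X;Y)$ denotes the mutual information, that is, the entropy of the joint law relative to the product of the marginals, then
\begin{equation}\label{eq:info}
\E\,\ent[\mathrm{Law}(X|Y)\,|\,\lambda]=\ent[\mathrm{Law}(X)|\lambda]+I(X;Y).
\end{equation}

Since $g$ is continuous and positive definite, there is a continuous map $\Phi:\T\to H$ with $\langle\Phi(x),\Phi(x')\rangle=2\beta g(x-x')$. The diameter of $\Phi(\Sigma)$ is $2\sqrt{\beta\omega}$. We recall the first order conditions (see \cite[Section 5]{PG}): $\mu_\theta$ is proportional to $e^{-\theta(V+2g*\mu_\theta)}$, and for some constant $c_\infty$ the function $\zeta:=V+2g*\mu_\infty-c_\infty$ is nonnegative and vanishes on $\Sigma$.

\begin{lemma}\label{lem:split}
In each of the following cases, $(\mu_N,\lambda_N)$ is admissible with $\mu=\mu_\infty$, and $\PP_N=\PP_{N,\beta}$.
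\begin{itemize}
\item[a)] $\ent[\mu_\infty]<\infty$, $\mu_N=\mu_\infty$ and $\lambda_N=e^{-\theta\zeta}\dd x$. Here $w_N=\log\mu_\infty$.
\item[b)] $\mu_N=\lambda_N=\mu_\theta$. Here $w_N=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Expanding the square gives $\beta\mathcal H_N=\frac12|S|^2+\theta\sum_i(V+2g*\mu_N)(x_i)+\text{const}$. Hence $\PP_N=\PP_{N,\beta}$ in both cases.

In case b) we only need $\mu_\theta\to\mu_\infty$. As $\ent\ge0$, we have $\mathcal E_V(\mu_\theta)\le\mathcal E_V(\pi)+\ent[\pi]/\theta$ for every smooth probability density $\pi$. The claim follows because $\mathcal E_V$ is weakly continuous and strictly convex.

In case a) only assumption 3 needs proof. Let $\pi_N$ be as in that assumption. Since $\widehat g>0$, the Fourier coefficients of $\pi_N$ converge, so $\pi_N\to\mu_\infty$ weakly. Moreover
\[
\ent[\pi_N]\le\ent[\pi_N|\lambda_N]\le\ent[\mu_\infty]+o(1).
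\]
By lower semicontinuity, both entropies of $\pi_N$ tend to $\ent[\mu_\infty]$. Let $\bar\pi_N=(\pi_N+\mu_\infty)/2$. Lower semicontinuity also gives
\[
\ent[\pi_N|\bar\pi_N]+\ent[\mu_\infty|\bar\pi_N]=\ent[\pi_N]+\ent[\mu_\infty]-2\,\ent[\bar\pi_N]\le o(1).
\]
Pinsker's inequality yields $\|\pi_N-\mu_\infty\|_{TV}\to0$.
\end{proof}

\begin{lemma}[Tilting]\label{lem:tilt}
Let $(\mu_N,\lambda_N)$ be admissible and $\nu_N$ a test sequence. For large $N$, put $\mu_N'=\mu_N+\nu_N/N$. Then $(\mu_N',\lambda_N)$ is admissible with the same limit $\mu$. The corresponding objects are
\[
S'=S-y_N,\qquad w_N'=w_N+O(1/N),\qquad \mathrm d\PP_N'=\frac{e^{R_N}}{\E e^{R_N}}\dd\PP_N .
\]
\end{lemma}

\begin{proof}
We have $\mu_N'=(1+O(1/N))\mu_N$, so the entropies relative to $\lambda_N$ differ by $O(1/N)$, and the three assumptions are preserved. The formula for $\PP_N'$ follows by expanding $|S-y_N|^2$.
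\end{proof}

In Sections \ref{sec:partition} to \ref{sec:laplace} we fix an admissible sequence. Constants $C$ may depend on it and on the test sequence, but not on $N$.

\section{Asymptotes of the partition function and decoupling}\label{sec:partition}

\begin{lemma}\label{lem:partition}
Let $P_{N,1}$ be the law of $x_1$ under $\PP_N$. Then
\[
\E|S|^2=o(N),\qquad \|P_{N,1}-\mu_N\|_{TV}\to0,\qquad
\ent[\PP_N|\lambda_N^{\otimes N}]=N\,\ent[P_{N,1}|\lambda_N]+o(N).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} Lower bound on $K_N$.

Fix $\epsilon>0$. Choose a Borel partition $U_1,\dots,U_L$ of $\X$ such that $U_1\cup\dots\cup U_{L-1}$ contains a neighborhood of $\Sigma$, and $\Phi$ has oscillation at most $\epsilon$ on each of these $L-1$ cells. Let $p_j=\mu_N(U_j)$, so that $p_L\to0$. Put $n_j=\lfloor Np_j\rfloor$ for all cells except one of largest mass, which receives the remaining particles. Let $\Lambda$ be the event that each $U_j$ contains $n_j$ particles. The usual bound on multinomial coefficients gives
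\[
\mu_N^{\otimes N}(\Lambda)\ge(N+1)^{-L}\exp\Big(-\sum_jn_j\log\frac{n_j}{Np_j}\Big)\ge(N+1)^{-L}e^{-L^2}.
\]

Under $\mu_N^{\otimes N}(\cdot|\Lambda)$, the mean of $\sum_i\delta_{x_i}$ is $N(1+\eta_N)\mu_N$, where $|\eta_N|\le1$ for large $N$ and $\int|\eta_N|\dd\mu_N\le2L/N$. By assumption 2, the mean of $\sum_iw_N(x_i)$ is therefore $N\ent[\mu_N|\lambda_N]+o(N)$. Given the cell of each particle, the particles are independent, so the mean of $|S|^2$ is at most $(2Lb)^2+N\epsilon^2+b^2n_L$. Now
\[
K_N\ge\int_\Lambda\exp\Big(-\tfrac12|S|^2-\sum_iw_N(x_i)\Big)\dd\mu_N^{\otimes N}.
\]
Jensen's inequality, followed by $\epsilon\to0$, gives $\log K_N\ge-N\ent[\mu_N|\lambda_N]-o(N)$.

\textbf{Step 2:} Conclusion.

By \eqref{eq:super}, \eqref{eq:abstract} and Step 1,
\begin{equation}\label{eq:chain}
N\ent[P_{N,1}|\lambda_N]+\tfrac12\E|S|^2\le\ent[\PP_N|\lambda_N^{\otimes N}]+\tfrac12\E|S|^2=-\log K_N\le N\ent[\mu_N|\lambda_N]+o(N).
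\end{equation}
Thus $\E|S|^2=O(N)$, and $\int\Phi\dd(P_{N,1}-\mu_N)=\E S/N\to0$. Assumption 3 applies to $\pi_N=P_{N,1}$. It gives the convergence in total variation, and $\ent[P_{N,1}|\lambda_N]=\ent[\mu_N|\lambda_N]+o(1)$. Inserting this in \eqref{eq:chain} proves the other two claims.
\end{proof}

Introduce the potential and its normalized version,
\[
h(x)=\langle S,\Phi_N(x)\rangle,\qquad T=\log\int e^{-h}\dd\lambda_N,\qquad u=h+T .
\]
These are symmetric functions of $X_N$. We have $\int h\dd\mu_N=0$, $\int e^{-u}\dd\lambda_N=1$ and $|T|\le CN$.

The next lemma says that the potential looks the same from a particle as from an independent point. No continuity in the position is required.

\begin{lemma}[Decoupling]\label{lem:decouple}
For all $p\in\mathbf N$ and $L>0$ there is a sequence $\varepsilon_N\to0$ with the following property. Let $a_1,\dots,a_p:\X\to H$ be measurable with $|a_k|\le L$. Let $O:\X\times\R^{p+1}\to[-L,L]$ be measurable, and $L$-Lipschitz in its second variable. Put $O[x]=O(x,\langle S,a_1(x)\rangle,\dots,\langle S,a_p(x)\rangle,T)$. Then
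\[
\Big|\E\,O[x_1]-\E\int O[z]\dd\mu_N(z)\Big|\le\varepsilon_N .
\]
\end{lemma}

\begin{proof}
By dominated convergence at fixed $N$, we may assume that the $a_k$ take values in the range of a finite-rank orthogonal projection $\Pi$. None of the bounds will depend on $\Pi$.

Fix $\tau>0$. Let $\Gamma$ be an independent standard Gaussian vector in the range of $\Pi$, and set $Y=(\Pi S+\tau\Gamma,\lfloor NT\rfloor/N)$. The second coordinate takes $O(N^2)$ values. Comparing the conditional law of the first coordinate with the law of $\tau\Gamma$, we get
\[
I(X_N;Y)\le\frac{\E|S|^2}{2\tau^2}+C\log N=o(N).
\]
The law of $X_N$ given $Y$ is symmetric. Applying \eqref{eq:super} to it, and then \eqref{eq:info} on both sides,
\[
N\big(\ent[P_{N,1}|\lambda_N]+I(x_1;Y)\big)\le\ent[\PP_N|\lambda_N^{\otimes N}]+I(X_N;Y).
\]
Lemma \ref{lem:partition} now shows that $I(x_1;Y)\to0$. By Pinsker's inequality and the same lemma, the law of $(x_1,Y)$ is within $o(1)$ of $\mu_N\otimes\mathrm{Law}(Y)$ in total variation.

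Replacing $(S,T)$ by $Y$ in $O$ changes each of the two expectations by at most $L(pL\tau+1/N)$. We conclude by letting $N\to\infty$ and then $\tau\to0$.
\end{proof}

\section{Estimates on the potential}

From now on, $z,z_0,z_1,\dots$ denote independent points of law $\mu_N$, independent of the particles. The following lemma excludes tall, narrow peaks of the potential.

\begin{lemma}\label{lem:ui}
The random variables $u(z)$, indexed by $N$, are uniformly integrable.
\end{lemma}

\begin{proof}
\textbf{Step 1:} One-sided bounds.

Since $\int e^{-u-w_N}\dd\mu_N\le1$, assumption 2 implies that the negative parts $u(z)_-$ are uniformly integrable.

Define $u'$ in the same way as $u$, with $S-\Phi_N(x_1)$ in place of $S$. Then $|u-u'|\le8b^2$. Given $x_2,\dots,x_N$, the law of $x_1$ is proportional to $e^{-u'-|\Phi_N|^2/2}\lambda_N$, so it is at most $e^{2b^2}e^{-u'}\lambda_N$. Hence $\E e^{u(x_1)}\le e^{10b^2}$, and the positive parts $u(x_1)_+$ are uniformly integrable.

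\textbf{Step 2:} Comparison.

By symmetry, $\E h(x_1)=\E|S|^2/N\ge0$, while $\E h(z)=0$. Therefore
\begin{equation}\label{eq:means}
\E u(z)\le\E u(x_1).
\end{equation}
It follows that $u(z)$ is bounded in $L^1$. Take a subsequence along which it converges in law to a variable $\Xi$, which is integrable by Fatou's lemma. By Lemma \ref{lem:decouple}, $u(x_1)$ also converges in law to $\Xi$. Step 1 and Fatou's lemma give $\limsup\E u(x_1)\le\E\Xi$ and $\E u(z)_-\to\E\Xi_-$. With \eqref{eq:means} we obtain $\limsup\E u(z)_+\le\E\Xi_+$. Thus $u(z)_+$ is uniformly integrable along the subsequence. Since every subsequence has such a further subsequence, the lemma follows.
\end{proof}

Fix $n\ge1$. For $\mathbf z=(z_0,\dots,z_n)$ and $1\le j,k\le n$, define
\begin{equation}\label{eq:W}
\psi_j=\Phi(z_j)-\Phi(z_0),\qquad A_{jk}=\langle\psi_j,\psi_k\rangle,\qquad
W_j=\langle S,\psi_j\rangle+w_N(z_j)-w_N(z_0).
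\end{equation}
Note that $W_j=(u+w_N)(z_j)-(u+w_N)(z_0)$. Let $Q_N^{\mathbf z}$ be the law of $W\in\R^n$ given $\mathbf z$.

\begin{definition}
Let $A$ be a positive semidefinite $n\times n$ matrix, and $e_1,\dots,e_n$ the standard basis. A probability measure $Q$ on $\R^n$ is \emph{$A$-invariant} if
\[
\Delta_{j,O}(A,Q):=\int\Big(O(W)\,e^{-W_j-A_{jj}/2}-O(W-Ae_j)\Big)\dd Q(W)=0
\]
for all $j$ and all compactly supported Lipschitz functions $O$.
\end{definition}

The Gaussian $\mathcal N(0,A)$ is $A$-invariant, but so are certain discrete measures.

\begin{lemma}[Exchange]\label{lem:exchange}
For all $j$ and $O$ as above, $\int|\Delta_{j,O}(A,Q_N^{\mathbf z})|\dd\mu_N^{\otimes(n+1)}(\mathbf z)\to0$.
\end{lemma}

\begin{proof}
Let $\Psi(x,x',S)$ be a measurable function, and write $\psi(x,x')=\Phi(x')-\Phi(x)$. If either side converges absolutely, then
\begin{equation}\label{eq:exchange}
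\E\int\Psi(x_1,x',S)\,e^{-\langle S,\psi(x_1,x')\rangle-\frac12|\psi(x_1,x')|^2}\dd\lambda_N(x')
=\E\int\Psi\big(x,x_1,S-\psi(x,x_1)\big)\dd\lambda_N(x).
\end{equation}
Indeed, with $\widetilde S=\sum_{i\ge2}\Phi_N(x_i)$, both sides equal
\[
\frac1{K_N}\int\Psi\big(x,x',\widetilde S+\Phi_N(x)\big)\,e^{-\frac12|\widetilde S+\Phi_N(x')|^2}\dd\lambda_N(x)\dd\lambda_N(x')\prod_{i\ge2}\mathrm d\lambda_N(x_i).
\]

Let $\chi(\mathbf z)$ be the sign of $\Delta_{j,O}(A,Q_N^{\mathbf z})$, with $\chi=0$ if some $w_N(z_k)=-\infty$. Freeze the points $z_k$ with $k\ne0,j$. Apply \eqref{eq:exchange} to
\[
\Psi(z_0,z_j,S)=\chi(\mathbf z)\,e^{w_N(z_0)}\,O(W),
\]
where $W$ is given by \eqref{eq:W}. Replacing $S$ by $S-\psi_j$ replaces $W$ by $W-Ae_j$. Since $\mu_N=e^{w_N}\lambda_N$, the identity becomes
\[
\E\int\chi\,O(W)e^{-W_j-A_{jj}/2}\Big|_{z_0=x_1}\dd\mu_N(z_j)
=\E\int\chi\,O(W-Ae_j)\Big|_{z_j=x_1}\dd\mu_N(z_0).
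\]
Both integrands are bounded Lipschitz functions of $(\langle S,\psi_k\rangle)_{k\le n}$, uniformly in $\mathbf z$ and $N$. By Lemma \ref{lem:decouple}, on each side we may replace $x_1$ by an independent point of law $\mu_N$. The error is $o(1)$, uniformly in the other points. Integrating over the frozen points gives $\int\chi\,\Delta_{j,O}\dd\mu_N^{\otimes(n+1)}\to0$.
\end{proof}

\section{Proof of asymptotes of the Laplace transform}\label{sec:laplace}

We need two more lemmas. The first describes $A$-invariant measures.

\begin{lemma}\label{lem:theta}
Let $Q$ be $A$-invariant, and let $F(c)=e^{-c\cdot Ac/2}\int e^{c\cdot W}\dd Q(W)$ for $c\in\R^n$. Let $\epsilon>0$, and let $\xi$ be the random vector in $(2\pi\Z)^n$ with weights proportional to $\exp(-\frac12\xi\cdot(A+\epsilon I)^{-1}\xi)$.
\begin{itemize}
\item[a)] $\E e^{c\cdot\xi}\le e^{c\cdot(A+\epsilon I)c/2}$ for all $c\in\R^n$.
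\item[b)] $F$ is finite and $\Z^n$-periodic. For all $c\in\R^n$, $t\in\R$ and $k\in\Z^n$,
\[
|\log F(c+tk)-\log F(c)|\le\tfrac12|t|\,\E(k\cdot\xi)^2 .
\]
\item[c)] If $A$ is invertible, the law of $D=A^{-1}W$ is $e^{-D\cdot AD/2}$ times a $\Z^n$-periodic measure.
\end{itemize}
\end{lemma}

The proof is found in Appendix A. The second lemma is where connectedness enters.

\begin{definition}
An \emph{integer field} is a linear map $\xi$ from $H$ to the random variables on some probability space, such that:
\begin{itemize}
\item[1.] $\E e^{\xi(a)}\le e^{|a|^2/2}$ for all $a\in H$. In particular, $\E\xi(a)^2\le|a|^2$.
\item[2.] For all $x,x'\in\Sigma$, we have $\xi(\Phi(x)-\Phi(x'))\in2\pi\Z$ almost surely.
\end{itemize}
Let $\kappa(x,x')$ be the supremum of $\E\,\xi(\Phi(x)-\Phi(x'))^2$ over all integer fields.
\end{definition}

\begin{lemma}\label{lem:connected}
We have $\kappa\le\mathcal K(\delta)$ on $\Sigma\times\Sigma$. For every $\epsilon>0$ there is a finite partition $\mathcal P$ of $\Sigma$ into clopen sets such that $\kappa\le\epsilon$ on $U\times U$ for each $U\in\mathcal P$.
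\end{lemma}

The proof is found in Appendix B.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $M=\sup_N\|\phi_N\|_\infty$.

\textbf{Step 1:} Uniform integrability.

Since $\nu_N$ has mass zero,
\begin{equation}\label{eq:R}
R_N=\int(u+w_N)\,\phi_N\dd\mu_N .
\end{equation}
By Lemma \ref{lem:ui} and assumption 2, $R_N$ is tight under $\PP_N$. In the notation of Lemma \ref{lem:tilt}, $R_N=\langle S',y_N\rangle+O(1)$, and $|\nu_N|\le2M\mu_N'$ for large $N$. So the same argument shows that $R_N$ is tight under $\PP_N'$. For every $L$,
\[
\E e^{R_N}\le\frac{e^L}{\PP_N'(R_N\le L)},\qquad
\E\big[e^{R_N}\mathbf 1_{R_N>L}\big]=\PP_N'(R_N>L)\,\E e^{R_N}.
\]
Hence $e^{R_N}$ is uniformly integrable. It now suffices to take a subsequence along which $R_N$ converges in law to some $R$, and to prove that
\begin{equation}\label{eq:goal}
\big|\log\E e^R-\tfrac12|y|^2\big|\le\tfrac12\mathcal K(\delta)q(\nu).
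\end{equation}

\textbf{Step 2:} Sampling the test function.

Let $R_{N,m}=\frac1m\sum_{j=1}^m\phi_N(z_j)W_j$. Given $X_N$, the variables $\phi_N(z_j)(u+w_N)(z_j)$ are independent, and have mean $R_N$ by \eqref{eq:R}. They are uniformly integrable by Lemma \ref{lem:ui}. Truncating them shows that their average tends to $R_N$ in $L^1$ as $m\to\infty$, uniformly in $N$. The remaining term in $R_{N,m}$ is the product of $(u+w_N)(z_0)$ and the independent variable $\frac1m\sum_j\phi_N(z_j)$, and has $L^1$ norm at most $Cm^{-1/2}$. Therefore
\begin{equation}\label{eq:sampling}
\lim_{m\to\infty}\sup_N\E|R_{N,m}-R_N|=0 .
\end{equation}

\textbf{Step 3:} The limit $N\to\infty$.

As $W$ is bounded in $L^1$, the random measures $Q_N^{\mathbf z}$ are tight for each $n$. Pass to a further subsequence along which, for every $n$,
\[
\big((z_j,\phi_N(z_j))_{0\le j\le n},\,Q_N^{\mathbf z}\big)\longrightarrow\big((z_j,\phi_j)_{0\le j\le n},\,Q\big)\quad\text{in law}.
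\]
From now on $z_j$ denotes the limiting points. The pairs $(z_j,\phi_j)$ are independent and identically distributed, with a law that does not depend on $n$, so we regard them as one infinite sequence. We have $z_j\sim\mu$ and $|\phi_j|\le M$, and $\E[\phi_j\mathbf 1_U(z_j)]=\nu(U)$ for Borel sets $U$.

Each $\Delta_{j,O}(A,Q)$ is a bounded continuous function of $(\mathbf z,Q)$. Lemma \ref{lem:exchange}, applied to a countable dense family of functions $O$, shows that $Q$ is almost surely $A$-invariant.

Let $m\le n$. Put $c_j=\phi_j/m$ for $1\le j\le m$, and $c_j=0$ for $j>m$. Then $R_{N,m}$ converges in law to a variable $R^{(m)}$, which is distributed as $c\cdot W$ with $W$ drawn from $Q$. Consequently
\begin{equation}\label{eq:mixture}
\E e^{R^{(m)}}=\E\Big[\exp\Big(\tfrac12\Big|\sum_{j\le m}c_j\psi_j\Big|^2\Big)F(c)\Big],
\end{equation}
where $F$ is associated with $Q$ as in Lemma \ref{lem:theta}. The left side does not depend on $n$.

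\textbf{Step 4:} The dual field.

Given $z_0,\dots,z_n$, let $\xi^{(n)}$ be the vector of Lemma \ref{lem:theta} with $\epsilon=1/n$. Put $\xi^{(n)}_0=0$, and let $\kappa^{(n)}_{ij}$ be the second moment of $\xi^{(n)}_i-\xi^{(n)}_j$ for these fixed points. By Lemma \ref{lem:theta} a), $\kappa^{(n)}_{ij}\le\delta^2+2$. We claim that, almost surely,
\begin{equation}\label{eq:dual}
\limsup_{n\to\infty}\kappa^{(n)}_{ij}\le\kappa(z_i,z_j)\qquad\text{for all }i,j .
\end{equation}

Fix a realization in which $(z_k)$ is a dense sequence in $\Sigma$, and a subsequence of $n$ realizing the upper limit. By Lemma \ref{lem:theta} a), we can extract further so that $\xi^{(n)}$ converges in finite-dimensional distributions, with its moments, to a sequence $(\xi_k)$ with values in $2\pi\Z$. For finitely supported $(t_k)$,
\[
\E e^{\sum t_k\xi_k}\le e^{|\sum t_k\psi_k|^2/2},\qquad\text{and hence}\qquad
\E\Big(\sum t_k\xi_k\Big)^2\le\Big|\sum t_k\psi_k\Big|^2 .
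\]
So $\psi_k\mapsto\xi_k$ extends to a linear contraction from the closed span of the $\psi_k$ into $L^2$. Extend it by zero on the orthogonal complement. Fatou's lemma and the density of $(z_k)$ show that the result is an integer field. This proves \eqref{eq:dual}.

\textbf{Step 5:} Conclusion.

Fix $\epsilon>0$ and take $\mathcal P$ from Lemma \ref{lem:connected}. For $U\in\mathcal P$, let $J_U=\{1\le j\le m:z_j\in U\}$ and $c_U=\sum_{j\in J_U}c_j$. Discard the sets with $J_U$ empty, and let $i_U=\min J_U$. Then
\[
c=\sum_U\Big(c_U\,e_{i_U}+\sum_{j\in J_U}c_j\,(e_j-e_{i_U})\Big).
\]
By periodicity, subtracting from each $c_U$ its nearest integer does not change $F(c)$. Since $F(0)=1$, Lemma \ref{lem:theta} b) gives
\[
|\log F(c)|\le\frac12\sum_U\Big(\dist(c_U,\Z)\,\kappa^{(n)}_{0i_U}+\sum_{j\in J_U}|c_j|\,\kappa^{(n)}_{ji_U}\Big).
\]
The right side is bounded uniformly in $m$ and $n$, and depends only on the sequence $(z_j,\phi_j)$. By \eqref{eq:dual} and Lemma \ref{lem:connected}, its upper limit as $n\to\infty$ is at most
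\[
\frac12\mathcal K(\delta)\sum_U\dist(c_U,\Z)+\frac12M\epsilon .
\]
As $m\to\infty$, the law of large numbers gives $c_U\to\nu(U)$ and $\sum_jc_j\psi_j\to y$ almost surely. We insert these bounds in \eqref{eq:mixture} and apply Fatou's lemma to the bounded integrands, first in $n$ and then in $m$. This yields
\[
\limsup_{m\to\infty}\big|\log\E e^{R^{(m)}}-\tfrac12|y|^2\big|\le\tfrac12\mathcal K(\delta)q(\nu)+\tfrac12M\epsilon .
\]
The same estimates with $2c$ in place of $c$ show that $\sup_m\E e^{2R^{(m)}}<\infty$. By \eqref{eq:sampling}, $R^{(m)}\to R$ in law, so $\E e^{R^{(m)}}\to\E e^R$. Letting $\epsilon\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:clt} and \ref{thm:laplace}]
Use the corresponding case of Lemma \ref{lem:split}, with $f_N=f$ in case a). The measures $\nu_N=h_{-1}(f_N)$ form a test sequence, and
\[
\langle S,y_N\rangle=2\beta N\,\Fl[f_N],\qquad|y|^2=2\beta\mathcal E(\nu),
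\]
where $\Fl$ stands for $\Fl_\infty$ or $\Fl_\theta$. Theorem \ref{thm:general} for the test sequence $r\nu_N/2$ is then Theorem \ref{thm:laplace}. If $\nu$ is neutral, $q(r\nu/2)=0$ for all $r$. The Laplace transforms thus converge on $\R$ to those of the stated Gaussians, which proves Theorem \ref{thm:clt}.
\end{proof}

\section{Proof of the results for disconnected supports}\label{sec:multi}

In this section $\mu_N=\lambda_N=\mu_\theta$, so that $R_N=\langle S,y_N\rangle$.

\begin{proof}[Proof of Theorem \ref{thm:multi}]
\textbf{Step 1:} The correction is a periodic function of the charges.

For a test sequence, let $F_N(\nu_N)=e^{-|y_N|^2/2}\E e^{R_N}$. Let $\widetilde\nu_N$ be a second test sequence, with limit $\widetilde\nu$. By Lemma \ref{lem:tilt}, the ratio $F_N(\nu_N+\widetilde\nu_N)/F_N(\nu_N)$ is the analogue of $F_N(\widetilde\nu_N)$ for the tilted system. Theorem \ref{thm:general}, applied to that system, shows that
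\begin{equation}\label{eq:ratio}
F_N(\nu_N+\widetilde\nu_N)/F_N(\nu_N)\to1\qquad\text{if }c(\widetilde\nu)\in\Z^p .
\end{equation}

Let $\chi\ge0$ be continuous, supported in a small ball around a point of $\Sigma$, and positive at that point. Then $\chi\mu_\theta/\int\chi\dd\mu_\theta$ converges to a probability measure on the component of that point. Taking linear combinations, we see that any signed measure on $\Sigma$ of mass zero can be approximated in energy by limits of test sequences with the same vector of charges $c$.

In particular, we can fix test sequences $\nu_N^1,\dots,\nu_N^p$ with $c(\nu^j)=e_j$. By Theorem \ref{thm:general}, the corresponding variables $R_N$ have bounded exponential moments of all orders. Along a subsequence they converge jointly in law, and $F(c):=\lim F_N(\sum_jc_j\nu_N^j)$ exists for all $c\in\R^p$. By \eqref{eq:ratio}, $F$ is $\Z^p$-periodic, and every test sequence satisfies
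\begin{equation}\label{eq:limitF}
\E e^{R_N}\to e^{|y|^2/2}F(c(\nu)).
\end{equation}

\textbf{Step 2:} Identification of $F$.

Let $H_0$ be the closed span of the vectors $\Phi(x)-\Phi(x')$ with $x,x'$ in the same component. Let $\ell_j$ be the projection of $y^j=\int\Phi\dd\nu^j$ on $H_0^\perp$. The Gram matrix of the $\ell_j$ is $A:=2\beta\mathsf C$.

By \eqref{eq:limitF}, $c\mapsto e^{|\sum c_jy^j|^2/2}F(c)$ is the Laplace transform of a probability measure on $\R^p$, for any choice of test sequences with $c(\nu^j)=e_j$. By Step 1 we can choose them with $y^j$ arbitrarily close to $\ell_j$. The continuity theorem shows that $e^{c\cdot Ac/2}F(c)$ is the Laplace transform of a random vector $W$. Periodicity of $F$ gives
\[
\E\big[e^{c\cdot W}e^{-W_j-A_{jj}/2}\big]=\E e^{c\cdot(W-Ae_j)}\qquad\text{for all }c,
\]
so the law of $W$ is $A$-invariant. By Lemma \ref{lem:theta} c), $D=A^{-1}W$ has property 1.

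Finally, apply \eqref{eq:limitF} to all multiples of $\nu_N$. It shows that $R_N$ converges in law to the sum of $c\cdot AD$ and an independent centered Gaussian of variance $|y|^2-c\cdot Ac$, where $c=c(\nu)$. Dividing by $2\beta$ gives property 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
For any probability measure $\pi$, the function $V+2g*\pi$ increases away from the nearest point of $\{0,\frac12\}$, with slope between two positive constants. The first order conditions and the symmetry $x\mapsto x+\frac12$ give
\[
\mu_\infty=\tfrac12(\delta_0+\delta_{1/2}),\qquad \mu_\theta(s=1)=\tfrac12,\qquad \int\dist(x,\Sigma)^2\dd\mu_\theta\le CN^{-2}.
\]
The test sequence $\nu_N=s\mu_\theta$ has limit $\frac12(\delta_0-\delta_{1/2})$, so $|y|^2=\beta\omega$.

Write $\Phi_N=s\,y_N+\varrho$. Then $\int\varrho\dd\mu_\theta=0$, and $\int|\varrho|^2\dd\mu_\theta\le CN^{-2}$ because $\Phi$ is Lipschitz. With $D_N=\frac12\sum_is(x_i)$ we have $S=2D_Ny_N+\sum_i\varrho(x_i)$.

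Under $\mu_\theta^{\otimes N}$, the last sum has norm larger than $N^{-1/8}$ with probability $O(N^{-3/4})$. Each fixed value of $D_N$ in $\Z+N/2$ has probability asymptotic to $(2/\pi N)^{1/2}$, and no value has probability larger than $CN^{-1/2}$. In particular $K_N\ge cN^{-1/2}$. After reweighting by $e^{-|S|^2/2}$, the sum $\sum_i\varrho(x_i)$ therefore still tends to zero in probability, and $D_N$ converges in law to $D$ along each parity. Hence $N\,\Fl_\theta[f_N]=\langle S,y_N\rangle/(2\beta)\to\omega D$.

The Laplace transforms converge by the uniform integrability in Theorem \ref{thm:general}. For $r=2$, the expression inside the absolute value in \eqref{eq:laplace} tends to
\[
\pm\log\frac{\sum_{k\in\Z}e^{-2\beta\omega(k-1/2)^2}}{\sum_{k\in\Z}e^{-2\beta\omega k^2}},
\]
with a sign given by the parity of $N$. Poisson summation gives the last claim.
\end{proof}

\section{Appendix A: Lattice Gaussians}

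\begin{proof}[Proof of Lemma \ref{lem:theta}]
\textbf{Step 1:} Structure of invariant measures.

Suppose that $A$ is invertible. Write the law of $D=A^{-1}W$ as $e^{-D\cdot AD/2}\dd\sigma(D)$. Invariance says that, for compactly supported Lipschitz $O$,
\[
\int O(D)\,e^{-(D+e_j)\cdot A(D+e_j)/2}\dd\sigma(D)=\int O(D-e_j)\,e^{-D\cdot AD/2}\dd\sigma(D).
\]
This means that $\sigma$ is invariant under translation by $e_j$, which proves c).

In general, add to $W$ an independent vector of law $\mathcal N(0,\epsilon I)$. The sum has an $(A+\epsilon I)$-invariant law, with the same function $F$. So we may replace $A$ by $A+\epsilon I$, and we keep the name $A$. Write $\|c\|^2=c\cdot Ac$. Then
\begin{equation}\label{eq:theta}
F(c)=\int_{[0,1)^n}\Theta(c-D)\dd\sigma(D),\qquad\Theta(c):=\sum_{k\in\Z^n}e^{-\|c+k\|^2/2}.
\end{equation}
Since $F(0)=1$ and $\Theta$ is continuous, positive and periodic, $F$ is finite and periodic.

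\textbf{Step 2:} The dual vector.

By Poisson summation, $\Theta(c)/\Theta(0)=\E e^{ic\cdot\xi}$. In particular $\partial_k^2\log\Theta(0)=-\E(k\cdot\xi)^2$, where $\partial_k$ is the derivative in the direction $k$. Poisson summation also shows that a periodized Gaussian has positive Fourier coefficients, so it is maximal at the origin. Completing the square,
\[
\E e^{c\cdot\xi}=e^{\|c\|^2/2}\,\frac{\sum_{\eta\in(2\pi\Z)^n}e^{-(\eta-Ac)\cdot A^{-1}(\eta-Ac)/2}}{\sum_{\eta\in(2\pi\Z)^n}e^{-\eta\cdot A^{-1}\eta/2}}\le e^{\|c\|^2/2}.
\]
This proves a).

\textbf{Step 3:} The inequality of \cite{RSD}.

For $\iota\in\{0,1\}^n$, let $\vartheta_\iota(c)=\sum_{k\in\iota+2\Z^n}e^{-\|c+k\|^2/4}$. The map $(k,l)\mapsto(k+l,k-l)$ is a bijection from $\Z^n\times\Z^n$ onto the pairs that are congruent modulo $2$. The parallelogram law therefore gives
\[
\Theta(c)\Theta(c')=\sum_\iota\vartheta_\iota(c+c')\,\vartheta_\iota(c-c').
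\]
Taking $c'=0$ yields $\sum_\iota\vartheta_\iota(c)^2=\Theta(c)\Theta(0)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rsd}
\Theta(c)^2\,\Theta(c')^2\le\Theta(0)^2\,\Theta(c+c')\,\Theta(c-c').
\end{equation}
Take logarithms, put $c'=tk$ and let $t\to0$. We find $\partial_k^2\log\Theta(c)\ge-\E(k\cdot\xi)^2$ for every $c$. If $k\in\Z^n$, periodicity and Taylor's formula give
\[
0=\log\Theta(c\pm k)-\log\Theta(c)\ge\pm\partial_k\log\Theta(c)-\tfrac12\E(k\cdot\xi)^2 .
\]
So the bound in b) holds for every translate of $\Theta$. By \eqref{eq:theta}, it holds for $F$.
\end{proof}

\section{Appendix B: Integer fields on connected sets}

\begin{proof}[Proof of Lemma \ref{lem:connected}]
If $\xi$ is an integer field, $|a|\le\delta$ and $k\neq 0$, Chernoff's bound gives $\mathbb P(\xi(a)=2\pi k)\le e^{-2\pi^2k^2/\delta^2}$. Summing over $k$ yields $\kappa\le\mathcal K(\delta)$.

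The main point is that $\kappa(x,x')=0$ whenever $x$ and $x'$ lie in the same connected component $\Sigma'$ of $\Sigma$. Suppose not, and write $a(v)=\Phi(v)-\Phi(x)$ for $v\in\Sigma'$. Then there is an integer field $\xi$ for which, after possibly changing its sign, the event $E=\{\xi(a(x'))>0\}$ has positive probability.

\textbf{Step 1:} Construction of a tree.

For $v,v'\in\Sigma'$, integrality gives
\[
\mathbb P\big(\xi(a(v))\ne\xi(a(v'))\big)\le\frac{|a(v)-a(v')|^2}{4\pi^2}.
\]
Let $B\subset E$ be an event of positive probability. The function $v\mapsto\mathbb P(\xi(a(v))>0\,|\,B)$ is continuous on $\Sigma'$. It equals $0$ at $x$ and $1$ at $x'$. Since $\Sigma'$ is connected, it equals $\frac12$ at some point $v(B)$.

Split $E$ into two halves according to whether $\xi(a(v(E)))>0$. Split each half $B$ in the same way using $v(B)$, and continue for $J$ generations. This partitions $E$ into $2^J$ leaves, each of probability $2^{-J}\mathbb P(E)$.

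On $E$, let $a_j$ be the vector tested in generation $j$. Put $\sigma_j=1$ if $\xi(a_j)>0$, and $\sigma_j=-1$ otherwise. Under $\mathbb P(\cdot|E)$, the $\sigma_j$ are independent fair signs, and $a_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$. Thus
\[
\mathsf M=\sum_{j=1}^J\sigma_ja_j
\]
is a sum of martingale differences in $H$. It is constant on each leaf, and we define $\xi(\mathsf M)$ leaf by leaf. By integrality, $\sigma_j\xi(a_j)\ge2\pi\mathbf 1_{\sigma_j=1}$. Therefore
\begin{equation}\label{eq:lower}
\E[\xi(\mathsf M)\,|\,E]\ge\pi J .
\end{equation}

\textbf{Step 2:} Upper bound.

The set $a(\Sigma')$ is compact. Hence there is an orthogonal projection $\Pi$ of finite rank $\rho$, independent of $J$, such that $|a-\Pi a|\le1$ on $a(\Sigma')$. Let $\mathsf M'=\mathsf M-\Pi\mathsf M$. Orthogonality of martingale differences gives
\[
\E[|\Pi\mathsf M|^2\,|\,E]\le\delta^2J,\qquad\E[|\mathsf M'|^2\,|\,E]\le J .
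\]
Expanding in an orthonormal basis of the range of $\Pi$ and using the Cauchy--Schwarz inequality,
\[
\E[\xi(\Pi\mathsf M)\,|\,E]\le\delta\sqrt{\rho J/\mathbb P(E)} .
\]
On a leaf $B$, the vector $\mathsf M'$ takes a fixed value $a_B$. By Jensen's inequality and the sub-Gaussian bound,
\[
\E[\xi(a_B)\,|\,B]\le\log\frac{\E e^{\xi(a_B)}}{\mathbb P(B)}\le\tfrac12|a_B|^2+J\log2-\log\mathbb P(E).
\]
Averaging over the leaves and comparing with \eqref{eq:lower},
\[
\pi J\le\big(\tfrac12+\log2\big)J+\delta\sqrt{\rho J/\mathbb P(E)}-\log\mathbb P(E).
\]
This is false for large $J$. So $\kappa$ vanishes on pairs of points in the same component.

\textbf{Step 3:} The partition.

The function $\sqrt\kappa$ is a pseudometric bounded by $|\Phi(x)-\Phi(x')|$, so $\kappa$ is continuous. For $k\ge1$, call two points of $\Sigma$ equivalent if they are joined by a finite chain in $\Sigma$ with steps shorter than $1/k$. The classes form a finite clopen partition $\mathcal P_k$.

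Suppose that no $\mathcal P_k$ has the required property. Then there are points $x_k,x_k'$ in the same class of $\mathcal P_k$ with $\kappa(x_k,x'_k)>\epsilon$. A limit point $(x,x')$ satisfies $\kappa(x,x')\ge\epsilon$, and $x$ and $x'$ are joined by chains with arbitrarily short steps. In a compact metric space, this implies that they lie in the same connected component. This contradicts Step 2.
\end{proof}

\end{document}
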